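\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\setlist[enumerate]{label=\textup{(\roman*)}}

\begin{document}
\title{Linear convergence for systems of inclusion problems\\ at a rate independent of the number of components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give two algorithms for finding a common zero of $m$ monotone operators $A_i+B_i$ in $\RR^n$. They access the data through the forward-backward step and line-search of D\'iaz Mill\'an, one component per call. Under the hypotheses of his convergence theorem, which provides no rate, they converge to the solution nearest to the starting point, with an explicit bound on the number of calls. If the $A_i$ are H\"older continuous, the largest residual decreases linearly, without any error bound, and the ratio does not deteriorate as $m$ grows. The first algorithm is deterministic and asymptotically needs $O(n\min\{m,n\})$ calls per digit of accuracy. We prove that no deterministic method improves on this by more than a factor of order $\log^2n$. The second is randomized. It converges almost surely and, with high probability, reaches accuracy $\eps$ in $O(mn\log m+n^2\log(1/\eps))$ calls, whereas the classical cutting-plane bound is $O(mn\log(1/\eps))$. A term of order $mn$ is shown to be unavoidable for randomized methods.
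\end{abstract}

\section{Introduction}
Let $\II:=\{1,\dots,m\}$. For each $i\in\II$, let $A_i$ be a continuous point-to-point monotone operator and $B_i$ a point-to-set maximal monotone operator in $\RR^n$. We study the problem
\begin{equation}\label{problem}
\text{find } x\in\RR^n \text{ with } 0\in A_i(x)+B_i(x) \text{ for every } i\in\II .
\end{equation}
We write $S_*^i$ for the solution set of the $i$-th component and $S_*:=\bigcap_iS_*^i$. Convex feasibility problems, common fixed point problems and systems of variational inequalities \cite{konnov,cgrs} all have this form.

D\'iaz Mill\'an \cite{dm}, building on \cite{tseng,bcdm}, proposed two methods for \eqref{problem} which need no Lipschitz continuity. Their basic operation, referred to here as a \emph{call}, is one forward-backward step for one component, followed by an Armijo-type search which yields a separating halfspace. The main result of \cite{dm} is that projecting onto these halfspaces, simultaneously or in periodic order, produces a sequence converging to some solution. The complexity of the problem is left open there.

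Methods without Lipschitz continuity continue to be developed for a single inclusion \cite{szz,abgr}, and optimal bounds, polynomial in $1/\eps$, are known for a zero of a finite sum of operators \cite{zhou}. For systems, the rates in \cite{bnp,blt,bgbs} rest on linear or H\"older error bounds. In $\RR^n$ such regularity can be avoided by the method of centers of gravity \cite{levin,newman,ny} and its relatives, which have long been applied to variational inequalities and fixed points \cite{luthi,hks}. That method needs $O(n\log(1/\eps))$ cuts. For a system, finding one cut may require calling every component, which gives $O(mn\log(1/\eps))$ calls. This is the best bound we know for \eqref{problem} at high accuracy. Its linear rate deteriorates in proportion to $m$.

We keep the hypotheses and the calls of \cite{dm}, and change the use made of the halfspaces. The resulting algorithms converge to the solution nearest to the starting point, and we bound the number of calls for every modulus of continuity (Theorems \ref{main1} and \ref{main2}). For H\"older continuous $A_i$, and with $\mu:=\min\{m,n+1\}$, the number of calls needed to bring all $m$ residuals below $\eps$ is as follows.
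\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}\hline
& sufficient & necessary for small $\eps$\\\hline
deterministic & $O\big(\mu\binom m\mu+\mu n\log(1/\eps)\big)$ & $\Omega\big(\mu n\log(1/\eps)/\log^2n\big)$\\\hline
randomized & $O\big(mn\log(2m)+n^2\log(1/\eps)\big)$ & $\Omega(mn)$\\\hline
\end{tabular}
\end{center}
Thus, up to logarithms, the deterministic cost of one more digit grows in proportion to $m$ until $m$ reaches the dimension, and then stops growing. These bounds count calls only. As in the method of centers of gravity, the geometric computations between calls are not counted, and they can be expensive.

Several ingredients come from earlier work. An additive dependence on $m$ and $\log(1/\eps)$ is known for the one-dimensional problem of finding a maximum by threshold queries \cite{gao}. Clarkson's reweighting method \cite{clarkson} decouples the number of constraints from the cost of solving small subsystems, but it uses exact optima of these subsystems, which a call does not provide. Algorithm 1 uses Helly's theorem constructively, in the spirit of \cite{ah}. Algorithm 2 selects components by a variant of the rule Exp3 \cite{auer}. Pairing such a rule with a procedure that makes few mistakes is the idea of Shalev-Shwartz and Wexler \cite{ssw}, who output a majority vote. We output a centerpoint instead; see \cite{bhmz} for a related use of Helly numbers. The lower bounds use the resisting oracles of \cite{ny} and the idea of Woodworth and Srebro \cite{ws} of giving the next link of a chain to a component not yet called. Their construction takes the dimension larger than the number of calls, whereas ours must work for arbitrarily many calls in a fixed dimension.

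Section \ref{prelim} collects the tools, Section \ref{algs} states the algorithms, and Section \ref{analysis} analyzes them. Section \ref{lower} proves the lower bounds, and the last section lists what remains open.

\section{Preliminaries}\label{prelim}
We write $B[x,R]$ for the closed Euclidean ball, which is empty if $R<0$, and $P_X$ for the projection onto a closed convex set $X$. A convex body is a compact convex set of positive volume. Logarithms are natural, $t_+:=\max\{t,0\}$ and $t_-:=\max\{-t,0\}$.

If $B$ is maximal monotone and $\beta>0$, then $(I+\beta B)^{-1}$ is defined everywhere, single-valued and nonexpansive; see \cite[Chapter 23]{bc}. We also need three facts from convex geometry.

\begin{proposition}\label{geom}
The following hold in $\RR^n$.
\begin{enumerate}
\item If a closed halfspace $H$ does not contain the centroid of a convex body $K$, then $\vol(K\cap H)\le(1-1/e)\vol K$.
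\item If every $\min\{m,n+1\}$ of $m$ convex sets have a common point, then all of them do.
\item Every list of $t$ points has a \emph{centerpoint} $z$ in its convex hull: each closed halfspace containing $z$ contains at least $t/(n+1)$ entries of the list.
\end{enumerate}
\end{proposition}
\begin{proof}
Item (i) is Gr\"unbaum's inequality \cite{grunbaum}. Items (ii) and (iii) are Helly's theorem and the centerpoint theorem; see \cite[Sections 1.3 and 1.4]{matousek}.
\end{proof}

The next lemma is the reason for using centerpoints.

\begin{lemma}\label{center}
Let $z$ be a centerpoint of a list of $t$ points. If fewer than $t/(n+1)$ entries are deleted, then $z$ is in the convex hull of the remaining ones.
\end{lemma}
\begin{proof}
Otherwise some closed halfspace contains $z$ and no remaining entry. It then contains fewer than $t/(n+1)$ entries of the original list.
\end{proof}

Finally, we use Ville's inequality: a nonnegative supermartingale $(Y_t)$ with $Y_0=1$ satisfies $\Pr(\sup_tY_t\ge a)\le1/a$ for every $a>0$.

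\section{The Algorithms}\label{algs}
Fix $\beta>0$ and $\theta,\delta\in(0,1)$. Our assumptions are the following.
\begin{enumerate}[leftmargin=0.5in,label=(\textbf{A\arabic*})]
\item Each $B_i$ is maximal monotone, and each $A_i$ is monotone and continuous on a convex set containing $\dom B_i$.
\item A compact convex set $X\subseteq\bigcap_i\dom B_i$ with $X\cap S_*\neq\emptyset$ is given, together with a bound $D>0$ on its diameter.
\item There is $R>0$ such that, at each trial point $y$ of the inner loop below, an element $u_i(y)\in B_i(y)\cap B[0,R]$ can be selected. We fix one such selection.
\end{enumerate}
This is the setting of \cite{dm}. There $A_i$ is point-to-point and maximal monotone, so its domain is open and convex. Assumption (A3) is what the inner loop of \cite{dm} requires in order to be executed. If $B_i$ is a normal cone operator, one can take $u_i=0$.

For $x\in X$ define the forward-backward point and the residuals by
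\[
J_i(x):=(I+\beta B_i)^{-1}(x-\beta A_i(x)),\qquad r_i(x):=\|x-J_i(x)\|,\qquad r(x):=\max_{i\in\II}r_i(x).
\]
These maps are continuous. The point $J=J_i(x)$ is characterized by
\begin{equation}\label{res}
\beta^{-1}(x-J)-A_i(x)\in B_i(J),
\end{equation}
so $r_i(x)=0$ if and only if $x\in S_*^i$. The data are accessed only through the following procedure, taken from \cite{dm}.

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Call of component $i$ at $x\in X$.} Compute $J:=J_i(x)$. If $J=x$, return $H_i(x):=\RR^n$.

\smallskip
\textbf{Inner Loop:} Otherwise find the least integer $j\ge0$ for which $y:=x-\theta^j(x-J)$ and $g:=A_i(y)+u_i(y)$ satisfy
\begin{equation}\label{armijo}
\la g,x-J\ra\ge\frac\delta\beta\|x-J\|^2,
\end{equation}
and return $H_i(x):=\{z\in\RR^n:\la g,z-y\ra\le0\}$.
\end{minipage}}\end{center}

Both algorithms maintain a tolerance $\eta>0$ and a convex body $K\subseteq X+B[0,\eta]$. Put
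\[
Z_i(\eta):=\{x\in X:\dist(x,H_i(x))\le2\eta\}.
\]
To \emph{test} the index $i$ means to call component $i$ at $x:=P_X(c)$, where $c$ is the centroid of $K$. If $x\in Z_i(\eta)$, we say that $i$ \emph{accepts} $x$, and $K$ is unchanged. Otherwise the test makes a \emph{cut}:
\[
K\leftarrow K\cap\big(H_i(x)+B[0,\eta]\big).
\]

The first algorithm works through the subsystems of size $\mu=\min\{m,n+1\}$. All of them share the same body $K$, so the cuts are paid for only once.

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Algorithm 1.} Let $Q:=\binom m\mu$.

\smallskip
\textbf{Step 0 (Initialization):} Choose $x^0\in X$ and put $s:=1$.

\smallskip
\textbf{Step 1 (Start of Stage $s$):} Put $b_s:=2^s\lceil Q/n\rceil$, $\eta=\eta_s:=De^{-b_s}$ and $K:=X+B[0,\eta]$.

\smallskip
\textbf{Step 2 (Pass):} Take in turn each $W\subseteq\II$ with $\mu$ elements. Test its indices one by one, starting again from the first after each cut, until all of them accept the same point $x_W$. When every $W$ has been treated, choose
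\begin{equation}\label{helly}
z\in\bigcap_{i\in\II}\conv\{x_W:W\ni i\}.
\end{equation}

\textbf{Step 3 (Restriction):} Put $z^s:=z$ and $K\leftarrow K\cap B[x^0,\|z-x^0\|-D/s]$. Go to Step 2.

\smallskip
\textbf{Stopping Criterion for a Stage:} As soon as $\vol K<\vol B[0,\eta]$, even during a pass, output the current $z^s$, increase $s$ by one and go to Step 1.
\end{minipage}}\end{center}

The number $\binom m\mu$ does not depend on the accuracy, but it is very large for large systems. The second algorithm replaces the enumeration by sampling.

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Algorithm 2.} Proceed as in Algorithm 1, with $Q:=m\log(2m)$ and the following Step 2.

\smallskip
\textbf{Step 2 (Pass):} Put $w_i:=1$ for all $i\in\II$. Repeatedly draw an index $i$ with probability
\[
p_i:=\frac{w_i}{2\sum_jw_j}+\frac1{2m}
\]
and test it. If the test makes a cut, multiply $w_i$ by $1+1/(2mp_i)$. Stop when the number $t$ of tests and the number $N$ of cuts in this pass satisfy
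\begin{equation}\label{stop}
t>(n+1)(4N+12sQ).
\end{equation}
Let $z$ be a centerpoint of the list of the $t$ tested points, with repetitions.
\end{minipage}}\end{center}

In both cases $x^k$ denotes the output of the last stage completed within the first $k$ calls, and $x^k:=x^0$ if there is none.

\section{Convergence Analysis}\label{analysis}
We begin with properties shared by the two algorithms. The set
\[
V_i:=\{x-\alpha(x-J_i(x)):x\in X,\ \alpha\in[0,1]\}
\]
is a compact subset of the domain of $A_i$. Let $\Delta$ bound the diameters of all the $V_i$, and put $G:=R+\max_i\max_{V_i}\|A_i\|$. Let $\omega$ be a nondecreasing function with $\omega(0)=\lim_{t\downarrow0}\omega(t)=0$ such that $\|A_i(x)-A_i(y)\|\le\omega(\|x-y\|)$ for all $i$ and all $x,y\in V_i$. For $t\ge0$ define
\begin{gather*}
\lambda(t):=\sup\{a\in[0,t]:\beta\omega(a)\le(1-\delta)t\},\\
\chi(t):=\frac{\delta\theta}\beta\,t\lambda(t),\qquad \xi(t):=Gt+\Delta\Big(\frac t\beta+\omega(t)\Big).
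\end{gather*}
The function $\lambda$ is nondecreasing and positive for $t>0$. Hence $\chi$ is strictly increasing, with $\chi(0)=0$. Also $\xi(t)\to0$ as $t\downarrow0$. None of these quantities is used by the algorithms.

\begin{proposition}\label{inner}
The inner loop terminates, and $S_*^i\subseteq H_i(x)$. If $r_i(x)>0$, its output satisfies $\la g,x-y\ra\ge\chi(r_i(x))$. Consequently $\chi(r_i(x))\le G\dist(x,H_i(x))$ for all $x\in X$.
\end{proposition}
\begin{proof}
Only the case $\varrho:=r_i(x)>0$ needs proof. For $j\ge1$, the vector $y-J$ is a positive multiple of $x-J$. By \eqref{res} and the monotonicity of $B_i$,
\[
\la g,x-J\ra\ge\la A_i(y)-A_i(x)+\beta^{-1}(x-J),x-J\ra\ge\varrho^2/\beta-\varrho\,\omega(\theta^j\varrho).
\]
Thus \eqref{armijo} holds whenever $j\ge1$ and $\theta^j\varrho<\lambda(\varrho)$. So the loop terminates, with either $j\le1$ or $\theta^{j-1}\varrho\ge\lambda(\varrho)$. In both cases $\theta^j\varrho\ge\theta\lambda(\varrho)$, and
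\[
\la g,x-y\ra=\theta^j\la g,x-J\ra\ge\frac\delta\beta\theta^j\varrho^2\ge\chi(\varrho).
\]
The bound on the distance follows from $\|g\|\le G$. Since $g\in(A_i+B_i)(y)$, monotonicity gives $\la g,z-y\ra\le0$ for $z\in S_*^i$.
\end{proof}

The sublevel sets of $r_i$ need not be convex. The following substitute is enough.

\begin{proposition}\label{hull}
If $z$ is a convex combination of points $x\in X$ with $r_i(x)\le t$, then $\chi(r_i(z))\le\xi(t)$.
\end{proposition}
\begin{proof}
Assume $r_i(z)>0$, and let $(y,g)$ be the output of the inner loop at $z$. Let $x$ be one of the given points and $J:=J_i(x)$. By \eqref{res},
\[
\zeta:=\beta^{-1}(x-J)-A_i(x)+A_i(J)\in(A_i+B_i)(J),\qquad\|\zeta\|\le t/\beta+\omega(t).
\]
Monotonicity gives $\la g,J-y\ra\le\la\zeta,J-y\ra\le\Delta\|\zeta\|$, and therefore $\la g,x-y\ra\le\xi(t)$. This inequality is affine in $x$, so it holds for $z$. Now apply Proposition \ref{inner}.
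\end{proof}

Taking $t=0$ shows that the compact set $S_*\cap X$ is convex. We put
\[
x^*:=P_{S_*\cap X}(x^0).
\]
Given $\eps>0$, choose $\eps'>0$ with $\xi(\eps')\le\chi(\eps)$ and define
\[
\Lambda(\eps):=\max\Big\{1,\ \log\frac{2GD}{\chi(\eps')}\Big\}.
\]

\begin{corollary}\label{accuracy}
If $b_s\ge\Lambda(\eps)$ and $z\in\bigcap_i\conv Z_i(\eta_s)$, then $r(z)\le\eps$.
\end{corollary}
\begin{proof}
For $x\in Z_i(\eta_s)$, Proposition \ref{inner} gives $\chi(r_i(x))\le2G\eta_s\le\chi(\eps')$, so $r_i(x)\le\eps'$. By Proposition \ref{hull}, $\chi(r_i(z))\le\xi(\eps')\le\chi(\eps)$.
\end{proof}

\begin{proposition}\label{stage}
In either algorithm, stage $s$ has the following properties.
\begin{enumerate}
\item It makes at most $6nb_s$ cuts and begins at most $s$ passes.
\item It cannot end before its first pass is completed. Its output lies in $X$ and satisfies
\[
\|z^s-x^0\|\le\|x^*-x^0\|+D/s+\eta_s .
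\]
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The centroid $c$ lies in $X+B[0,\eta]$, so $\|c-x\|\le\eta$ for $x=P_X(c)$. At a cut we therefore have $\dist(c,H_i(x))>\eta$, and Proposition \ref{geom}(i) applies. Initially
\[
\vol K/\vol B[0,\eta]\le(1+D/\eta)^n\le e^{2nb_s}.
\]
So the number $N$ of cuts satisfies $(1-1/e)^{N-1}e^{2nb_s}\ge1$, which gives $N\le6nb_s$.

The result $z$ of a pass is a convex combination of points tested in that pass, so $z\in X$. Moreover $\|P_X(c)-x^0\|\le\|c-x^0\|$, so $z$ lies in every ball imposed earlier in the stage by Step 3. Hence the radii of these balls decrease, and the $j$-th is at most $D-jD/s$. After $s$ passes the volume of $K$ would be zero.

(ii) The initial body contains $B[x^*,\eta]$, and by Proposition \ref{inner} no cut removes a point of this ball. So the stage can end only after Step 3 has imposed a ball which does not contain $B[x^*,\eta]$. The last radius is the smallest, whence $\|z^s-x^0\|-D/s<\|x^*-x^0\|+\eta$.
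\end{proof}

Call stage $s$ \emph{successful} if its output belongs to $\bigcap_i\conv Z_i(\eta_s)$.

\begin{proposition}\label{scheme}
Suppose that each stage $s$ ends after at most $Cnb_s$ calls.
\begin{enumerate}
\item If all but finitely many stages are successful, then $x^k\to x^*$.
\item If all stages are successful, then $r(x^k)\le\eps$ for every $\eps>0$ and every $k\ge4C(Q+n\Lambda(\eps))$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) By Corollary \ref{accuracy}, $r(z^s)\to0$. So every cluster point of the bounded sequence $(z^s)$ lies in $S_*\cap X$. By Proposition \ref{stage}(ii) it is no farther from $x^0$ than $x^*$ is, and hence it equals $x^*$.

(ii) Let $s$ be the first stage with $b_s\ge\Lambda(\eps)$. Then $b_s\le\max\{b_1,2\Lambda(\eps)\}\le2(Q/n+\Lambda(\eps))$. Stages $1,\dots,s$ take at most $2Cnb_s$ calls, and Corollary \ref{accuracy} applies to stage $s$ and to all later ones.
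\end{proof}

\subsection{Convergence Analysis of Algorithm 1}

\begin{theorem}\label{main1}
Under (A1)--(A3), Algorithm 1 is well defined and $x^k\to P_{S_*\cap X}(x^0)$. For every $\eps>0$,
\[
r(x^k)\le\eps\qquad\text{whenever}\qquad k\ge28\mu\Big(\binom m\mu+n\Lambda(\eps)\Big).
\]
\end{theorem}
\begin{proof}
The sets in \eqref{helly} with $i\in W$ all contain $x_W$. By Proposition \ref{geom}(ii), the whole intersection is nonempty. Since $x_W\in Z_i(\eta)$ for $i\in W$, every stage is successful.

Each run through the indices of a set $W$ takes at most $\mu$ calls, and it either makes a cut or produces $x_W$. By Proposition \ref{stage}(i), stage $s$ takes at most $\mu(6nb_s+sQ)\le7\mu nb_s$ calls. Apply Proposition \ref{scheme} with $C=7\mu$.
\end{proof}

\subsection{Convergence Analysis of Algorithm 2}
The point of the sampling rule is that no component can disagree with many of the tested points unless many cuts are made.

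\begin{proposition}\label{bandit}
Conditionally on the history before a pass of stage $s$, the probability that this pass is completed with a result $z\notin\bigcap_i\conv Z_i(\eta_s)$ is at most $4^{-s}/m$.
\end{proposition}
\begin{proof}
A cut made by $i$ increases $\sum_jw_j$ by $w_i/(2mp_i)\le\frac1m\sum_jw_j$. So, throughout the pass,
\begin{equation}\label{weights}
\log w_i\le\log m+N/m\qquad\text{for all } i\in\II .
\end{equation}
Fix $i$. Let $F_i$ be the number of tests made so far in the pass whose point lies outside $Z_i(\eta)$, whichever index was drawn. We claim that $Y:=\exp(F_i/(4m))/w_i$, stopped when the pass ends, is a supermartingale.

Indeed, the next point $x$ is determined before the next index is drawn. If $x\in Z_i(\eta)$, then $Y$ does not change. Otherwise $F_i$ increases by one, and with probability $p_i$ the weight $w_i$ is multiplied by $1+a$, where $a:=1/(2mp_i)\le1$. The expected factor by which $Y$ changes is then
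\[
e^{1/(4m)}\Big(1-\frac{p_ia}{1+a}\Big)\le e^{1/(4m)}\Big(1-\frac1{4m}\Big)\le1 .
\]

By Ville's inequality and a union bound, with probability at least $1-4^{-s}/m$ we have $Y<4^sm^2$ for all $i$ and at all times. On this event, \eqref{weights} gives
\[
F_i\le4N+4m\log(4^sm^3)\le4N+12sQ .
\]
When \eqref{stop} holds, this is less than $t/(n+1)$. Lemma \ref{center} then shows that $z\in\conv Z_i(\eta)$ for every $i$.
\end{proof}

\begin{theorem}\label{main2}
Under (A1)--(A3), Algorithm 2 is well defined and $x^k\to P_{S_*\cap X}(x^0)$ almost surely. With probability at least $1-1/(2m)$, simultaneously for all $\eps>0$,
\[
r(x^k)\le\eps\qquad\text{whenever}\qquad k\ge160(n+1)\big(m\log(2m)+n\Lambda(\eps)\big).
\]
\end{theorem}
\begin{proof}
A pass with $N$ cuts makes at most $(n+1)(4N+12sQ)+1$ tests. By Proposition \ref{stage}(i) and the inequality $s^2\le\frac98\,2^s$, the number of calls in stage $s$ is at most
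\[
(n+1)(24nb_s+12s^2Q)+s\le40(n+1)nb_s .
\]
By Proposition \ref{bandit}, stage $s$ is unsuccessful with probability at most $s4^{-s}/m$. These bounds add up to $4/(9m)$. The result follows from the Borel--Cantelli lemma and Proposition \ref{scheme} with $C=40(n+1)$.
\end{proof}

Under H\"older continuity both theorems give linear convergence of the residual.

\begin{corollary}\label{holder}
Suppose that $\omega(t)=Mt^\nu$ with $M>0$ and $\nu\in(0,1]$, and put $\kappa:=(1+\nu)^2/\nu^3$. There is $C_0$, depending only on $M,\nu,G,\Delta,D,\beta,\theta,\delta$, such that Algorithm 1 satisfies
\[
r(x^k)\le C_0\exp\Big(-\frac{k-28\mu\binom m\mu}{28\kappa\mu n}\Big)\qquad\text{for all }k,
\]
and, with probability at least $1-1/(2m)$, Algorithm 2 satisfies
\[
r(x^k)\le C_0\exp\Big(-\frac{k-160(n+1)m\log(2m)}{160\kappa n(n+1)}\Big)\qquad\text{for all }k.
\]
\end{corollary}
\begin{proof}
With positive constants $c_j$ depending only on the listed parameters, $\chi(t)\ge c_1t^{(1+\nu)/\nu}$ and $\xi(t)\le c_2t^\nu$ for $t\le1$. For $\eps\le1$ we may therefore take $\eps'=c_3\eps^{(1+\nu)/\nu^2}\le1$, which gives $\Lambda(\eps)\le c_4+\kappa\log(1/\eps)$. Solve the bounds of Theorems \ref{main1} and \ref{main2} for $\eps$. When the resulting $\eps$ exceeds $1$, use $r\le\Delta$.
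\end{proof}

\begin{remark}
Every call uses exactly one resolvent. If $\nu=1$, the inequality $\theta^j\varrho\ge\theta\lambda(\varrho)$ from the proof of Proposition \ref{inner} gives $\theta^{j-1}\ge\min\{1,(1-\delta)/(\beta M)\}$. In that case the bounds also hold, up to a constant factor, for the number of evaluations of the $A_i$.
\end{remark}

\section{Worst-Case Examples}\label{lower}
Our examples are convex feasibility problems. Let $\mathcal F$ be the class of systems
\[
A_i=I-P_{C_i},\qquad B_i=0,\qquad X=B[0,1],
\]
where $C_1,\dots,C_m\subseteq\RR^n$ are closed convex sets with a common point in $X$. Take $\beta=R=1$ and $\theta=\delta=1/2$. Then $r(x)=\max_i\dist(x,C_i)$, and Corollary \ref{holder} holds on $\mathcal F$ with $\nu=1$ and an absolute constant $C_0$. All points between $x$ and $P_{C_i}(x)$ have the same projection, so a call reveals exactly $P_{C_i}(x)$.

In this section a \emph{method} is any rule which chooses each pair $(x,i)\in\RR^n\times\II$ from the previous answers, receives $P_{C_i}(x)$, and finally outputs a point.

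\subsection{Deterministic Methods}
In this subsection $n$ exceeds a sufficiently large absolute constant, and
\[
T:=\Big\lfloor\frac n{500\log n}\Big\rfloor,\qquad\gamma:=n^{-3}.
\]
Suppose for now that $m\le n/2$ is a positive multiple of $8$, and put $p:=n-m$. Consider the following game with $T$ rounds. In each round an opponent \emph{marks} at most $m/4$ points of $B[0,2]\subset\RR^p$, each with one index in $\II$. Before the first round and after each round, we may \emph{assign} affine functions to indices. When a function is assigned to $i$, it must be nonpositive at all points marked with $i$ so far.

There can be far more than $p$ marks, so we cannot choose directions orthogonal to all of them. The next lemma gets around this.

\begin{lemma}\label{game}
We can play so that fewer than $n$ functions are assigned, each with gradient of norm at most $4$, and so that at the end there are $y^*\in B[0,1/2]$, a unit vector $v$, a number $\tau\in[1/(4\sqrt n),1]$ and an index $i^*$ with the following properties.
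\begin{enumerate}
\item Every assigned function vanishes at $y^*$.
\item The sum of all assigned functions is $y\mapsto\tau-\la v,y\ra$.
\item The vector $v$ is orthogonal to all points marked with $i^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{A potential.} Let $M_i:=I+\gamma^{-2}\sum qq^{\mathsf T}$, where $q$ runs over the points marked with $i$ so far. For a subspace $E\subseteq\RR^p$, let $R_i(E)$ be the inverse of the operator $P_EM_i|_E$ on $E$. Then $0\prec R_i(E)\preceq I$, and
\[
\Phi(E):=-\sum_{i\in\II}\log\det R_i(E)\ge0 .
\]
A new mark is a rank-one update, and increases $\Phi(E)$ by at most $\log(1+4\gamma^{-2})\le7\log n$. For a unit vector $e\in E$, Cramer's rule and the concavity of the logarithm give
\[
\Phi(E\cap e^\perp)-\Phi(E)=\sum_i\log\la e,R_i(E)e\ra\le m\log\Big(\frac1m\sum_i\la e,R_i(E)e\ra\Big)\le0 .
\]
Call $E$ \emph{good} if $\sum_iR_i(E)\succeq\frac m2I$. If $E$ is not good, we can remove one dimension and lower $\Phi$ by at least $m\log2$. Repeating this until the subspace is good will be called \emph{cleaning}. Our subspace starts as $\RR^p$, with $\Phi=0$, and only shrinks. So all cleanings together remove at most
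\begin{equation}\label{clean}
\frac{(mT/4)\cdot7\log n}{m\log2}\le3T\log n
\end{equation}
dimensions.

If $b\in E$, $\|b\|\le1$ and $a=R_i(E)b$, then $\la a,M_ia\ra=\la a,b\ra\le1$. Hence
\begin{equation}\label{hidden}
\|a\|\le1,\qquad|\la a,q\ra|\le\gamma\quad\text{for every $q$ marked with $i$.}
\end{equation}

\emph{The invariant.} Put $L:=\lceil50\log n\rceil$ and $\tau_t:=1/(2\sqrt n)-tL\gamma$. Then $\tau_0/2\le\tau_t\le\tau_0$ for $t\le T$. After round $t$ we shall have orthonormal vectors $v_0,\dots,v_t$ and a good subspace $E_t$ which contains $v_t$ and is orthogonal to $v_0,\dots,v_{t-1}$. The functions assigned so far will vanish at $y_t:=\sum_{j\le t}\tau_jv_j$, and their sum will be $\tau_t-\la v_t,\cdot\ra$. To start, take $E_0=\RR^p$ and any unit vector $v_0$, and assign $\tau_0-\la v_0,\cdot\ra$ to index $1$.

\emph{Splitting $v_t$.} After round $t+1$, call an index \emph{available} if it received no mark in this round and at most $2T$ marks in all. At most $m/4+m/8$ indices are unavailable. For the available ones $R_i:=R_i(E_t)$ has not changed during the round, so their sum is at least $\frac m8I$. Thus for every $b\in E_t$ there is an available $i$ with $\la b,R_ib\ra\ge\|b\|^2/8$, and then
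\[
\|b-R_ib\|^2\le\|b\|^2-\la b,R_ib\ra\le\tfrac78\|b\|^2 .
\]
Start from $b=v_t$ and perform the replacement $b\leftarrow b-R_ib$ a total of $L-1$ times. The remainder has norm at most $\gamma/2$, so it satisfies \eqref{hidden} for every index. We obtain
\[
v_t=a_1+\dots+a_L,
\]
where each $a_j$ lies in $E_t$ and satisfies \eqref{hidden} for an available index $i_j$.

\emph{The new functions.} Obtain $E_{t+1}$ by cleaning $E_t\cap v_t^\perp$. Choose a unit vector $v_{t+1}\in E_{t+1}$ orthogonal to the gradients of all earlier functions, to $a_1,\dots,a_L$, and to all points marked with $i_1,\dots,i_L$. This is possible because, by \eqref{clean}, the number of linear conditions is at most
\[
(T+3T\log n)+(1+TL)+2TL\le160T\log n<p .
\]
Assign to $i_j$ the function
\[
\ell_j(y):=\la a_j,y\ra-\alpha_j\la v_{t+1},y\ra-\gamma,\qquad\alpha_j:=\frac{\tau_t\la a_j,v_t\ra-\gamma}{\tau_{t+1}} .
\]
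It is nonpositive at the marks of $i_j$ by \eqref{hidden}. Its gradient has norm at most $4$, since $|\alpha_j|\le3$. It vanishes at $y_{t+1}$, because $\la a_j,y_{t+1}\ra=\tau_t\la a_j,v_t\ra$. The earlier functions vanish at $y_{t+1}$ by the choice of $v_{t+1}$. Finally $\sum_j\alpha_j=1$, so $\sum_j\ell_j=\la v_t-v_{t+1},\cdot\ra-L\gamma$. The invariant is restored.

At the end $1+TL<n$ functions have been assigned. Take $y^*=y_T$, $v=v_T$, $\tau=\tau_T$, and let $i^*$ be the index $i_1$ of the last round. Note that $\|y_T\|\le\tau_0\sqrt{T+1}\le1/2$.
\end{proof}

We now repeat this game at smaller and smaller scales.

\begin{theorem}\label{lower1}
There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, $m\ge8$ and $0<\eps\le n^{-39}$. If a deterministic method makes at most $k$ calls and outputs a point with $r\le\eps$ for every system in $\mathcal F$, then
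\[
k\ge c_0\,\frac{n\min\{m,n\}}{\log^2n}\,\log\frac1\eps .
\]
\end{theorem}
\begin{proof}
By taking some of the sets equal to $\RR^n$, we may replace $m$ by $8\lfloor\min\{m,n/2\}/8\rfloor$. We construct sets with a common point in $B[0,2n]$; a change of scale then divides the residual by $2n$.

\emph{The answers.} Identify $\RR^n$ isometrically with the space of pairs $(u,z)$, where $u\in\RR^p\times\RR$, $z\in\RR^m$ and $\sum_iz_i=0$. We maintain finite convex functions $f_i$, initially equal to $-1$, and answer each call by projecting onto the current set
\[
C_i=\{(u,z):z_i\ge f_i(u)\}.
\]
The $u$-part of an answer of component $i$ is called a \emph{record} of $i$. We shall only increase $f_i$, and never change its value at an existing record of $i$. Then the final $C_i$ is contained in all earlier ones and contains all answers of component $i$. So every answer is the projection onto the final set.

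Group the calls into \emph{levels}, each made of $T$ rounds of $m/4$ calls. After $l$ levels we shall have a point $c$ and affine functions $\phi_i$ with $\sum_i\phi_i=0$, such that the rescaled functions
\[
F_i(u):=n^{37l}(f_i-\phi_i)(c+n^{-12l}u)
\]
satisfy
\begin{equation}\label{inv}
F_i\le-1\ \text{ on }B[0,1],\qquad F_i(u)\ge100n(1+\|u\|^2)\ \text{ at every record $u$ of $i$.}
\end{equation}
Here records are expressed in the rescaled variable. For $l=0$ take $c=0$ and $\phi_i=0$. We describe the next level in the rescaled variable $u=(y,w)\in\RR^p\times\RR$.

\emph{During a level.} Start a new game as in Lemma \ref{game}. Whenever a new record $(y,w)$ of $i$ lies in $B[0,2]$, mark $y$ with $i$. Let $\mathcal L_i$ be the current list of functions assigned to $i$ in this game, and let $F_i^{\rm old}$ be the function at the start of the level. Use
\[
F_i:=\max\{F_i^{\rm old},U,h_i\},
\]
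where
\[
U(u):=100n(\|u\|^2-1)-1,\qquad h_i(u):=\gamma w^2-\gamma+\sum_{\ell\in\mathcal L_i}\ell(u)_+ .
\]
Every assigned function, including one more to be added below, has gradient of norm at most $4$ and satisfies $|\ell(u)|\le4(1+\|u\|)$. There are at most $n$ of them, so $h_i(u)\le9n(1+\|u\|^2)$.

No value at an existing record changes. At records from earlier levels, $F_i^{\rm old}$ attains the maximum by \eqref{inv}. Outside $B[0,2]$ we have $U(u)\ge50n(1+\|u\|^2)$, so changes of $h_i$ have no effect there. At new records in $B[0,2]$, later assignments leave $h_i$ unchanged by the rule of the game.

\emph{Closing a level.} Let $y^*,v,\tau,i^*$ be given by Lemma \ref{game}. There are at most $n^2$ new records. So some $w^*\in[0,1/4]$ is at distance at least $n^{-3}$ from all their $w$-coordinates. Put $u^*:=(y^*,w^*)$ and
\[
a(w):=\gamma\big(2w^*w-(w^*)^2\big)-\gamma+n^{-10},\qquad\ell^*(u):=\la v,y\ra-\tau-m\,a(w).
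\]
Add $\ell^*$ to $\mathcal L_{i^*}$. At the new records of $i^*$ in $B[0,2]$ we have $\ell^*\le-\tau+3m\gamma<0$, so again no value at a record changes. Items (i) and (ii) of the lemma give $\la v,y^*\ra=\tau$, and hence $\ell^*(u^*)=-m\,a(w^*)>0$.

Define $\psi_i(u):=a(w)+\sum_{\ell\in\mathcal L_i}\ell(u)$. By item (ii) of the lemma, $\sum_i\psi_i=0$. Also $\|\nabla\psi_i\|\le5n$, $|\psi_i(u)|\le9n(1+\|u\|^2)$, and
\begin{equation}\label{gap}
h_i(u)-\psi_i(u)=\gamma(w-w^*)^2-n^{-10}+\sum_{\ell\in\mathcal L_i}\ell(u)_- .
\end{equation}
The last sum is $4n$-Lipschitz and vanishes at $u^*$. Moreover $\|u^*\|\le3/4$, and $F_i=h_i$ on $B[0,1]$. Therefore
\begin{equation}\label{room}
F_i-\psi_i\le n^{-27}-n^{-10}+4n^{-11}\le-n^{-11}\quad\text{on }B[u^*,n^{-12}].
\end{equation}
At a new record in $B[0,2]$, the expression \eqref{gap} is at least $n^{-9}-n^{-10}$. At every other record of $i$ we have $F_i(u)\ge50n(1+\|u\|^2)$. In both cases
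\begin{equation}\label{margin}
(F_i-\psi_i)(u)\ge n^{-11}(1+\|u\|^2)\quad\text{at every record $u$ of $i$.}
\end{equation}

Write $u=u^*+n^{-12}u'$, so that $1+\|u'\|^2\le3n^{24}(1+\|u\|^2)$. By \eqref{room} and \eqref{margin}, for $n\ge300$ the functions $u'\mapsto n^{37}(F_i-\psi_i)(u^*+n^{-12}u')$ satisfy \eqref{inv}. This is the invariant for $l+1$, with
\[
\phi_i\leftarrow\phi_i+n^{-37l}\psi_i\big(n^{12l}(\,\cdot-c)\big)\qquad\text{and then}\qquad c\leftarrow c+n^{-12l}u^* .
\]
Summing geometric series shows that $\|c\|\le1$ and $\|\nabla\phi_i\|\le10n$ at all levels.

\emph{Conclusion.} Let $l:=\lfloor\log(1/\eps)/(39\log n)\rfloor\ge1$, and suppose that $k+m\le lmT/4$. After the method stops, call all $m$ components at its output $(\bar u,\bar z)$. Complete $l$ levels with arbitrary calls, and fix the sets $C_i$.

By \eqref{inv}, the point $(c,(\phi_i(c))_i)$ belongs to every $C_i$. The numbers $\phi_i(c)\ge f_i(c)\ge-1$ add up to zero, so this point has norm at most $1+2m\le2n$.

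Put $\sigma:=n^{-37l}$. By \eqref{inv}, the projection $(u,z)$ of the output onto $C_i$ satisfies $z_i-\phi_i(u)\ge100n\sigma$. If the output were within distance $\sigma$ of every $C_i$, we would get
\[
\bar z_i-\phi_i(\bar u)\ge100n\sigma-(1+10n)\sigma>0\qquad\text{for all }i .
\]
This is impossible, because the left-hand sides add up to zero. After the change of scale the residual therefore exceeds $\sigma/(2n)\ge n^{-39l}\ge\eps$, contrary to the hypothesis. Hence $k>lmT/4-m\ge lmT/8$, which proves the theorem.
\end{proof}

Together with Corollary \ref{holder}, this determines the best deterministic linear rate up to a factor of order $\log^2n$.

\begin{corollary}
Let $n\ge n_0$ and $m\ge8$, and let $k(\eps)$ be the least number of calls with which a deterministic method guarantees $r\le\eps$ on $\mathcal F$. Then
\[
c_0\,\frac{n\min\{m,n\}}{\log^2n}\le\liminf_{\eps\downarrow0}\frac{k(\eps)}{\log(1/\eps)}\le\limsup_{\eps\downarrow0}\frac{k(\eps)}{\log(1/\eps)}\le112\,n\min\{m,n+1\}.
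\]
\end{corollary}

\subsection{Randomized Methods}
The second example shows that the term $mn\log(2m)$ in Theorem \ref{main2} is optimal apart from its logarithm.

\begin{theorem}\label{lower2}
Let $m\ge2$, $n\ge32$ and $0<\eps\le(mn)^{-3n}$. For every randomized method which makes $k\le mn/70$ calls, there is a system in $\mathcal F$ on which its output satisfies $r\le\eps$ with probability at most $3/8$.
\end{theorem}
\begin{proof}
We construct a random system and bound the probability of success for each fixed value of the random choices of the method. Put $T:=\lfloor n/2\rfloor\ge16$ and $\Gamma:=(8mT^2)^2\le(mn)^4$. Note that $k\le mT/32$.

Let $Y$ be the product of $T$ unit discs in $\RR^2$, with one more coordinate equal to zero if $n$ is odd. Choose independent uniform unit vectors $e_1,\dots,e_T\in\RR^2$, and put $d_t(x):=1-\la e_t,x_t\ra$, where $x_t$ is the $t$-th block of $x$. Thus $0\le d_t\le2$ on $Y$. Consider the $T$ constraints
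\[
d_1(x)\le0,\qquad d_t(x)\le\Gamma d_{t-1}(x)\quad(2\le t\le T).
\]
Independently of the $e_t$, choose $i_1$ uniformly in $\II$, and successively $i_{t+1}$ uniformly in $\II\setminus\{i_t\}$. Let $C_i$ be the set of points of $Y$ which satisfy the constraints $t$ with $i_t=i$. The point $(e_1,\dots,e_T)$ lies in all these sets and has norm $\sqrt T$. By a change of scale, it suffices to consider the accuracy $\bar\eps:=\Gamma^{-T-1}\ge\sqrt T\eps$.

We may project the output $\bar x$ onto $Y$, since this does not increase its distance to any $C_i$. If $r(\bar x)\le\bar\eps$, then $d_1(\bar x)\le\bar\eps$ and $d_t(\bar x)\le\Gamma d_{t-1}(\bar x)+(1+\Gamma)\bar\eps$. Hence $d_t(\bar x)+2\bar\eps\le\Gamma(d_{t-1}(\bar x)+2\bar\eps)$, and
\begin{equation}\label{last}
d_T(\bar x)\le\Gamma^T\bar\eps<2/\Gamma .
\end{equation}

Run the method against a simulated oracle with a counter $t$, initially zero. When component $i$ is called, first increase $t$ by one if $t<T$ and $i=i_{t+1}$. Then answer as if only constraints $1,\dots,t$ existed. While the counter is below $j$, the simulation does not depend on $e_j$. For a fixed $q\in Y$ we have $\Pr(d_j(q)<2/\Gamma)\le\Gamma^{-1/2}$, because $1-\cos\varphi\ge2\varphi^2/\pi^2$ for $|\varphi|\le\pi$. So, outside an event of probability at most $(k+1)T\Gamma^{-1/2}\le1/8$, every answer $q$, and also the output $q=\bar x$, satisfies
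\begin{equation}\label{quiet}
d_j(q)\ge2/\Gamma\qquad\text{for all $j$ larger than the current counter $t$.}
\end{equation}
Such an answer satisfies the constraints numbered $t+2$ and higher, and constraint $t+1$ does not belong to the called component. So it is the true projection, and the simulated run coincides with the true one.

It remains to bound the counter. Continue the simulation after $k$ calls with cyclic calls, so that each of the $T$ waiting periods for an increase ends. Until $i_{t+1}$ is called, the answers in the corresponding period do not depend on it. Hence, given the past, each period lasts at least $m/2$ calls with probability at least $1/2$. Among the periods begun during the first $k$ calls, at most $2k/m+1$ are that long. So the expected number of periods begun is at most $4k/m+2$. By Markov's inequality, the counter reaches $T$ within $k$ calls with probability at most $(4k/m+2)/T\le1/4$.

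Thus, with probability at least $5/8$, the true output satisfies \eqref{quiet} with $j=T$, and \eqref{last} fails.
\end{proof}

\begin{remark}
For $n\ge32$, $m\ge n^2$ and $e^{-m/n}\le\eps\le(mn)^{-3n}$, the randomized complexity of $\mathcal F$ therefore lies between constant multiples of $mn$ and $mn\log m$. This range of accuracies is nonempty once $m\ge3n^2\log(mn)$. Within it, the classical bound $mn\log(1/\eps)$ grows as large as $m^2$.
\end{remark}

\section{Conclusions}
The halfspaces produced by the line-search of \cite{dm} carry enough information to locate the nearest solution of a system of inclusions. Under H\"older continuity they also reduce all residuals at a linear rate which stays bounded away from one as the number of components grows. For deterministic methods the cost per digit is $n\min\{m,n\}$, up to a factor of order $\log^2n$.

Three questions remain open. We do not know whether the logarithmic gaps can be closed, whether randomization can lower the cost per digit, or whether a deterministic method can match the initial cost $O(mn\log m)$ of Algorithm 2 at the same rate. Our algorithms use exact centroids and centerpoints, and we make no claim about their running time.

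\end{document}
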